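# A short proof of quadratic convergence of Newton's method for the nearest Euclidean distance matrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi (2013) proved that the semismooth Newton method for the dual of the nearest Euclidean distance matrix problem is locally quadratically convergent. The central step is that every generalized Hessian of the dual function is positive definite at the solution. We prove this step in a few lines, from the fact that the projection onto the underlying cone preserves row sums. The argument uses no spectral decomposition, no tangent cone, and no constraint nondegeneracy. It also gives more: for data of order $n$, every generalized Hessian at every point has its eigenvalues in $[1/n,1]$. Local quadratic convergence then follows from the known strong semismoothness of the projection onto the positive semidefinite cone, of which we include a direct proof. The same reasoning covers positive diagonal weights.

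**Key words.** Euclidean distance matrix, semismooth Newton method, strong convexity, quadratic convergence

**AMS subject classifications.** 49M15, 90C25, 90C33

## 1. Introduction

Measured dissimilarities between $n$ objects are rarely the exact squared distances of $n$ points. In multidimensional scaling and molecular conformation one therefore replaces them by the nearest Euclidean distance matrix (EDM). This paper simplifies the convergence theory of the Newton method that Qi [9] proposed for this task.

Let $n\ge2$, and give the space $\mathcal S^n$ of real symmetric matrices the trace inner product and the Frobenius norm. Write $e$ for the vector of ones and put

$$\mathcal K:=\{X\in\mathcal S^n:\ x^TXx\ge0\ \text{ for all } x\in e^\perp\}.$$

By Schoenberg's theorem [13], $-X$ is an EDM exactly when $X\in\mathcal K$ and $\operatorname{diag}(X)=0$. After a change of sign in the data, the problem is

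$$\min\ \tfrac12\|X-D\|^2\quad\text{s.t.}\quad \operatorname{diag}(X)=0,\quad X\in\mathcal K. \tag{1}$$

Throughout, $D\in\mathcal S^n$ is arbitrary. Let $\Pi_{\mathcal K}$ be the metric projection onto $\mathcal K$, and let $A(y):=D+\operatorname{Diag}(y)$. The Lagrangian dual of (1) is

$$\min_{y\in\mathbb R^n}\ \theta(y):=\tfrac12\|\Pi_{\mathcal K}(A(y))\|^2-\tfrac12\|D\|^2, \tag{2}$$

and its gradient is

$$F(y):=\nabla\theta(y)=\operatorname{diag}\big(\Pi_{\mathcal K}(A(y))\big).$$

With $\partial^2\theta:=\partial F$ denoting Clarke's generalized Jacobian of $F$, the Newton method reads

$$y^{k+1}=y^k-M_k^{-1}F(y^k),\qquad M_k\in\partial^2\theta(y^k),\qquad k=0,1,\dots. \tag{3}$$

Problem (1) was treated with alternating projections by Gaffke and Mathar [3] and by Glunt et al. [4]. Method (3) descends from the dual approach of Malick [7] and from the Newton method of Qi and Sun [11] for the nearest correlation matrix. The main result of [9] has two parts. Every $M\in\partial^2\theta(y^*)$ is positive definite at a solution $y^*$ of (2) [9, Thm. 3.3], and consequently (3) converges quadratically from starting points near $y^*$ [9, Thm. 3.5].

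The proof in [9] computes the tangent cones of $\mathcal K$, establishes constraint nondegeneracy, and converts it into a linear independence statement. It then combines that statement with a block description of the generalized Jacobian of the semidefinite projection. Later analyses of related problems also rely on constraint nondegeneracy [10, 14]. In a general framework, Hou et al. [6] relate strong convexity of such dual functions to strong monotonicity, and verify it for projections onto smooth manifolds under nondegeneracy conditions.

Our proof rests on one observation. A change $h$ in the dual variable changes the row sums of $\Pi_{\mathcal K}(A(y))$ by exactly $h$. The projection must therefore move by at least $\|h\|/\sqrt n$, and this makes $\theta$ strongly convex on all of $\mathbb R^n$.

The ingredients have precedents. Preservation of row sums can be read off from the projection formulae of Hayden and Wells [5] and of Gaffke and Mathar [3]. The subspace of $\mathcal K$ responsible for it is the one used, in Householder coordinates, to verify nondegeneracy in [9, Thm. 2.3]. In hindsight, a uniform lower bound is also latent in the terms of [9, eq. (51)] that involve the last Householder column. Our contribution is to apply the observation directly to $F$, which removes the need for the intermediate constructions. We are not aware of an earlier proof along these lines.

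Section 2 collects standard facts and two properties of $\Pi_{\mathcal K}$. Sections 3.1 and 3.2 prove the two parts of Qi's result (Theorems 3.1 and 3.3). As in [9], the second part uses a theorem of Sun and Sun [15] on the semidefinite cone. Section 3.3 reproves that estimate for completeness and may be skipped. Section 4 treats diagonal weights, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and standard facts

We write $J:=I-ee^T/n$, and $\Pi_+$ for the projection onto the positive semidefinite cone. The symbol $\circ$ denotes the entrywise product, and $e_i$ is the $i$th coordinate vector.

The projection $\Pi$ onto a closed convex cone satisfies

$$\langle A-B,\ \Pi(A)-\Pi(B)\rangle\ \ge\ \|\Pi(A)-\Pi(B)\|^2. \tag{4}$$

To see this, add $\langle A-\Pi(A),\Pi(B)-\Pi(A)\rangle\le0$ to the same inequality with $A$ and $B$ exchanged. In particular, $\Pi$ is nonexpansive. Moreover, $\Pi$ is the gradient of $\frac12\|\Pi(\cdot)\|^2$ [8], which gives the formula for $F$ above.

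For a Lipschitz map $G$, the set $\partial G(y)$ is the convex hull of all limits of derivatives $G'(z)$, as $z\to y$ through points of differentiability. It is nonempty. We use Clarke's chain rule [2, Thm. 2.6.6 and its corollary] in the following form. Suppose that $\Phi(y)=a(y)+L\,G(B(y))$, where $a$ and $B$ are affine and $L$ is linear. Then for all $y,z$ and $M\in\partial\Phi(y)$ there is a $V\in\partial G(B(y))$ such that

$$\Phi(z)-\Phi(y)-M(z-y)=L\big[G(B(z))-G(B(y))-V(B(z)-B(y))\big]. \tag{5}$$

### 2.2. Two properties of $\Pi_{\mathcal K}$

**Lemma 2.1.** *For every $A\in\mathcal S^n$ we have $\Pi_{\mathcal K}(A)\,e=Ae$.*

*Proof.* For any $a\in\mathbb R^n$, the quadratic form of $ae^T+ea^T$ vanishes on $e^\perp$. Hence $\mathcal K$ contains the whole line through $\Pi_{\mathcal K}(A)$ in this direction. The residual $A-\Pi_{\mathcal K}(A)$ is orthogonal to that line, so $2a^T(A-\Pi_{\mathcal K}(A))e=0$ for all $a$. □

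The second property is the formula of Gaffke and Mathar [3]. It is not used in section 3.1.

**Lemma 2.2.** *For every $A\in\mathcal S^n$ we have $\Pi_{\mathcal K}(A)=A-JAJ+\Pi_+(JAJ)$.*

*Proof.* A matrix $X$ belongs to $\mathcal K$ if and only if $JXJ\succeq0$. For such $X$,

$$\|X-A\|\ge\|JXJ-JAJ\|\ge\|\Pi_+(JAJ)-JAJ\|.$$

The matrix $X_0:=A-JAJ+\Pi_+(JAJ)$ attains this bound, and $JX_0J=J\Pi_+(JAJ)J\succeq0$. □

## 3. Quadratic convergence

### 3.1. Positive definiteness of $\partial^2\theta(y)$

**Theorem 3.1.** *For every $y\in\mathbb R^n$, every $M\in\partial^2\theta(y)$ is symmetric and satisfies*

$$\tfrac1n I\preceq M\preceq I.$$

*Proof.* Let $y,h\in\mathbb R^n$ and put $\Delta:=\Pi_{\mathcal K}(A(y+h))-\Pi_{\mathcal K}(A(y))$. By Lemma 2.1, $\Delta e=\operatorname{Diag}(h)e=h$. Together with (4), this gives

$$\langle h,\ F(y+h)-F(y)\rangle=\langle\operatorname{Diag}(h),\Delta\rangle\ \ge\ \|\Delta\|^2\ \ge\ \frac{\|\Delta e\|^2}{\|e\|^2}=\frac{\|h\|^2}{n}. \tag{6}$$

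Also $\|F(y+h)-F(y)\|\le\|\Delta\|\le\|h\|$.

Suppose that $F$ is differentiable at $y$. Then $F'(y)$ is symmetric, being the second derivative of $\theta$. Replacing $h$ by $th$ in the two estimates and letting $t\to0$ gives $\frac1nI\preceq F'(y)\preceq I$. These bounds define a closed convex subset of $\mathcal S^n$, so they hold for every generalized Hessian at every point. □

The last step, passing to limits and convex hulls, is standard; see, for example, [1, Thm. 2.1].

**Corollary 3.2.** *Problem (2) has a unique solution $y^*$, and $X^*:=\Pi_{\mathcal K}(A(y^*))$ solves (1).*

*Proof.* Inequality (6) says that $\theta$ is strongly convex, so it has exactly one minimizer. Since $F(y^*)=0$, the matrix $X^*$ is feasible for (1). On matrices with zero diagonal, $\|X-D\|^2$ and $\|X-A(y^*)\|^2$ differ by a constant, and $X^*$ minimizes the latter over $\mathcal K$. □

The constant $1/n$ in Theorem 3.1 cannot be raised for any $D$. Indeed, for large $t$ the matrix $A(y)$ is negative definite for all $y$ near $-te$. There Lemma 2.2 gives $F(y)=\operatorname{diag}(A(y)-JA(y)J)$, whence $F'(y)e=\operatorname{diag}(I-J)=e/n$.

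### 3.2. Convergence of the Newton method

Sun and Sun [15] proved that $\Pi_+$ is strongly semismooth. We need the following part of their result: for each $X\in\mathcal S^n$ there are $c,\varepsilon>0$ such that

$$\|\Pi_+(X)-\Pi_+(Y)-V(X-Y)\|\le c\,\|X-Y\|^2 \tag{7}$$

whenever $\|X-Y\|\le\varepsilon$ and $V\in\partial\Pi_+(Y)$. A proof is given in section 3.3. What remains is the usual semismooth Newton estimate of L. Qi and J. Sun [12], which we write out.

**Theorem 3.3.** *Method (3) is well defined for every $y^0$ and every choice of the matrices $M_k$. If $y^0$ is sufficiently close to $y^*$, then $y^k\to y^*$ quadratically.*

*Proof.* By Theorem 3.1, each $M_k$ is invertible and $M_k^{-1}$ has operator norm at most $n$. Put $B(y):=JA(y)J$. By Lemma 2.2,

$$F(y)=\operatorname{diag}\big(A(y)-B(y)\big)+\operatorname{diag}\big(\Pi_+(B(y))\big).$$

Let $X:=B(y^*)$ and $Y:=B(y^k)$, so that $\|X-Y\|\le\|y^k-y^*\|$. Using $F(y^*)=0$ and then (5), we find $V\in\partial\Pi_+(Y)$ with

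$$\begin{aligned}M_k(y^{k+1}-y^*)&=F(y^*)-F(y^k)-M_k(y^*-y^k)\\&=\operatorname{diag}\big(\Pi_+(X)-\Pi_+(Y)-V(X-Y)\big).\end{aligned}$$

If $\|y^k-y^*\|\le\varepsilon$, then (7) yields

$$\|y^{k+1}-y^*\|\le nc\,\|y^k-y^*\|^2. \tag{8}$$

When $\|y^0-y^*\|\le\min\{\varepsilon,1/(2nc)\}$, induction shows that (8) holds for all $k$ and that the error is at least halved at each step. □

This completes the proof of the main result of [9].

### 3.3. A direct proof of the estimate (7)

The next proposition is (7) with explicit constants. The use of a Lyapunov-type identity and the separate treatment of eigenvalues near zero follow ideas of [15]. The derivative formula that appears in the proof is classical.

**Proposition 3.4.** *Let $X\in\mathcal S^n$ and $\delta>0$, and suppose that every nonzero eigenvalue of $X$ has modulus at least $\delta$. Then (7) holds with $c=6/\delta$ for all $Y\in\mathcal S^n$ and all $V\in\partial\Pi_+(Y)$.*

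*Proof.* Write $Z_\pm:=\Pi_+(\pm Z)$ and $t^\pm:=\max\{\pm t,0\}$, and let $\eta:=\|X-Y\|$. If $Yv=0$ for a unit vector $v$, then $(Y+tvv^T)_+=Y_++t^+vv^T$. Thus $\Pi_+$ is not differentiable at singular matrices. Since (7) is preserved under limits in $(Y,V)$ and convex combinations in $V$, it suffices to treat nonsingular $Y$ with $V=\Pi_+'(Y)$.

After an orthogonal change of basis, $Y=\operatorname{Diag}(\mu)$ with all $\mu_i\ne0$. Define

$$\Omega_{ij}:=\frac{\mu_i^++\mu_j^+}{|\mu_i|+|\mu_j|}\in[0,1],\qquad R:=X_+-Y_+-\Omega\circ(X-Y)=X_+-\Omega\circ X.$$

Put $P:=X_+-Y_+$, $N:=X_--Y_-$ and $S:=PN+NP$. Nonexpansiveness gives $\|S\|\le2\eta^2$. Because $X_+X_-=Y_+Y_-=0$,

$$(|\mu_i|+|\mu_j|)R_{ij}=(\mu_i^-+\mu_j^-)(X_+)_{ij}+(\mu_i^++\mu_j^+)(X_-)_{ij}=-S_{ij}. \tag{9}$$

This identity holds for every $X$, so it shows in particular that $\Pi_+'(Y)$ is the map $Z\mapsto\Omega\circ Z$. We must therefore bound $\|R\|$.

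If $|\mu_i|+|\mu_j|\ge\delta/2$, then (9) gives $|R_{ij}|\le2|S_{ij}|/\delta$. These entries contribute at most $16\eta^4/\delta^2$ to $\|R\|^2$.

Otherwise $|\mu_i|,|\mu_j|<\delta/2$. Each eigenvalue $\lambda$ of $X$ is zero or has $|\lambda|\ge\delta$, and so

$$|\lambda^+-\Omega_{ij}\lambda|\le|\lambda|\le\frac{\lambda^2}{\delta}\le\frac4\delta\,|\lambda-\mu_i|\,|\lambda-\mu_j|.$$

Expand $R_{ij}=e_i^T(X_+-\Omega_{ij}X)e_j$ in an orthonormal eigenbasis of $X$ and apply the Cauchy–Schwarz inequality. This gives

$$|R_{ij}|\le\frac4\delta\,\|(X-\mu_iI)e_i\|\,\|(X-\mu_jI)e_j\|=\frac4\delta\,\|(X-Y)e_i\|\,\|(X-Y)e_j\|.$$

These entries also contribute at most $16\eta^4/\delta^2$. Hence $\|R\|\le\sqrt{32}\,\eta^2/\delta\le6\eta^2/\delta$. □

Take $\delta>0$ to be a lower bound for the moduli of the nonzero eigenvalues of $JA(y^*)J$. Then (8) holds at every iteration with $c=6/\delta$. Method (3) therefore converges quadratically whenever $\|y^0-y^*\|<\delta/(6n)$.

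## 4. Application to the diagonally weighted problem

The method of [9, sect. 4] for general entrywise weights solves a sequence of subproblems

$$\min\ \tfrac12\|W^{1/2}(X-D)W^{1/2}\|^2\quad\text{s.t.}\quad\operatorname{diag}(X)=0,\quad X\in\mathcal K,$$

where $W=\operatorname{Diag}(w)$ and all $w_i>0$. Quadratic convergence for these subproblems is stated there with the details omitted. Our argument supplies them.

Let $s:=W^{1/2}e$. The substitution $X\mapsto W^{1/2}XW^{1/2}$ turns the subproblem into (1), with data $W^{1/2}DW^{1/2}$ and with $\mathcal K$ replaced by the cone $\mathcal K_w$ of matrices that are positive semidefinite on $s^\perp$. Let $\theta_w$ be the corresponding dual function.

**Theorem 4.1.** *Let all $w_i>0$, and put $\kappa:=\min_iw_i/\sum_iw_i$. Then $\kappa I\preceq M\preceq I$ for all $y$ and all $M\in\partial^2\theta_w(y)$. The function $\theta_w$ has a unique minimizer, and method (3) applied to $\theta_w$ converges to it quadratically from all sufficiently close starting points.*

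*Proof.* Lemmas 2.1 and 2.2 hold for $\mathcal K_w$, with the same proofs, after replacing $e$ by $s$ and $J$ by $I-ss^T/\|s\|^2$. The difference $\Delta$ of the two projections now satisfies $\Delta s=\operatorname{Diag}(h)s$. The end of (6) becomes

$$\|\Delta\|^2\ge\frac{\|\Delta s\|^2}{\|s\|^2}=\frac{\sum_iw_ih_i^2}{\sum_iw_i}\ge\kappa\|h\|^2.$$

The rest of sections 3.1 and 3.2 applies with $1/\kappa$ in place of $n$. □

## 5. Conclusion and future research

The nonsingularity behind Qi's convergence theorem is a global property of the dual function, and it follows from the single chain of inequalities (6). In the unweighted case, every Newton system has condition number at most $n$, wherever it is formed.

The argument depends on the fact that a diagonal matrix is determined by its row sums. This can fail for the multiplier matrices that arise when off-diagonal distances are prescribed as well, as in [9, sect. 5], and we make no claim for that problem. It would be useful to know which patterns of prescribed distances admit a comparable bound on a natural region of the dual space.
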